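# TWO STAGES, MANY ORDERS: CLIFFORD GAUGES FOR GAUSSIAN SCALING PATHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In even dimension $d$, adding a rotation to the velocity of the Gaussian path $\mathcal N(0,e^{2ct}\Sigma)$, $c\ne0$, keeps its marginals and raises the Wasserstein order of Heun's method from 2 to 3. We ask how much more one fixed velocity field can achieve on all time grids. The answer involves vector fields on the sphere $S^{d-1}$. Among Lipschitz fields, linear or not, whose derivatives obey scale-invariant bounds at infinity, the best order is exactly 2 for odd $d$ and exactly 3 for $d\equiv2\pmod4$. When 4 divides $d$, linear fields stop at order 4, but nonlinear fields go further. If $2^k$ divides $d$, with $k\ge2$, we construct a field that gives Heun's method order at least $k+3$, and another that gives two-stage Gauss–Legendre order at least $2k+4$. Neither solver therefore has an order barrier independent of dimension on these paths. The construction covers exponential scalings of every centered elliptical law with finite second moment, and its Wasserstein error has an exact formula.

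## 1 INTRODUCTION

Many velocity fields transport the same path of distributions, and a numerical solver can tell them apart. Anonymous (2026) uses this *gauge freedom* on rotation-invariant scaling paths. There, a constant rotation gains one order of distributional accuracy for a Runge–Kutta method, and two for a symmetric method. Heun's method reaches order 3 and two-stage Gauss–Legendre reaches order 6. For uniformly scaled Gaussians, a constant linear gauge cancels the leading error exactly when the dimension is even. Are these the true limits, once the gauge may depend on time and be nonlinear in space?

Take $\mu_t=\mathcal N(0,e^{2t}I_4)$, and let $J_1,J_2$ be left multiplication by the quaternion units $i,j$ on $\mathbb R^4$. For a phase $\phi=\phi(t,|x|)$, consider

$$w(t,x)=x+\tfrac1{\sqrt3}\,(\cos\phi\,J_1+\sin\phi\,J_2)\,x .$$

The second term rotates each centered sphere rigidly, so every phase gives the same marginals. One Heun step also rotates each sphere rigidly, and multiplies its radius by $\rho$, where

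$$\rho^2=1+2h+2h^2+\tfrac43h^3+\tfrac49h^4+\tfrac16h^2(1-\cos\theta). \tag{1}$$

Here $\theta$ is the change of phase between the two stages. A constant phase matches $e^{2h}$ through degree three, which is the known result. Now choose

$$\phi=\sqrt{\tfrac83}\;\frac{14t-9\log|x|}{5}.$$

Then $\theta=\sqrt{8/3}\,(h+\frac35h^2)+O(h^4)$, and the last term of (1) is $\frac29h^4+\frac4{15}h^5+O(h^6)$. Hence $\rho^2=e^{2h}+O(h^6)$. Heun's method has become a fifth-order method in distribution, with a Lipschitz field that does not depend on the step size.

The example uses two independent tangent fields on the sphere, $J_1x$ and $J_2x$. We show that order 4 already forces two such fields to exist, and that each further anticommuting pair buys another order. There are three contributions.

- For uniformly scaled Gaussians and nonlinear fields that are regular at infinity, we find the best order of Heun's method on all grids whenever $4\nmid d$. For linear fields we find it in every dimension.
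- For exponential scalings of laws invariant under the rotations generated by $2N$ anticommuting complex structures, we obtain order $N+4$ for Heun's method and $2N+6$ for two-stage Gauss–Legendre.
- In the same nonlinear class, and again on all grids, two Gaussian results of Anonymous (2026) cannot be improved: order 4 for implicit midpoint, and the sign obstruction for Heun's method on time-varying scales.

## 2 FORMULATION AND BACKGROUND

### 2.1 Gauges and distributional order

Fix a path $(\mu_t)_{0\le t\le T}$ on $\mathbb R^d$. A field $w$ is *admissible* if its flow carries $\mu_0$ to $\mu_t$ for every $t$. It is *regular* if it is continuous, Lipschitz in $x$ uniformly in $t$, and smooth for $x$ outside some ball, where

$$|\partial_t^k\partial_x^\alpha w(t,x)|\le C_{k,\alpha}|x|^{1-|\alpha|}\qquad\text{for all }k,\alpha. \tag{2}$$

This class contains all linear fields $M(t)x$ with smooth $M$, their compactly supported Lipschitz perturbations, and the example above.

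Write $\Psi^w_{t,h}$ for one solver step. Heun's method is

$$y=x+hw(t,x),\qquad \Psi^w_{t,h}(x)=x+\tfrac h2\big(w(t,x)+w(t+h,y)\big).$$

A grid $0=t_0<\dots<t_n=T$ has steps $h_i=t_{i+1}-t_i$ and mesh $H=\max_i h_i$. Let $\widehat\mu_{t_i}$ be the numerical laws started from $\mu_0$. For an integer $q\ge1$, we say that $w$ *gives order $q$* if

$$W_2(\widehat\mu_T,\mu_T)\le CH^q\quad\text{on every grid of sufficiently small mesh}. \tag{3}$$

The field and the constant are fixed before the grid is chosen. The rotations of Anonymous (2026) attain their stated orders in this sense, because they correct the radius at each step.

We use two classical theorems. Write $d=2^{4a+b}m$ with $m$ odd and $0\le b\le3$, and put $\varrho(d)=8a+2^b$.

- (Radon, 1922; Hurwitz, 1923.) There are $\varrho(d)-1$ real $d\times d$ matrices satisfying
$$J_k^\top=-J_k,\qquad J_kJ_l+J_lJ_k=-2\delta_{kl}I. \tag{4}$$
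- (Adams, 1962.) The sphere $S^{d-1}$ has at most $\varrho(d)-1$ continuous tangent fields that are linearly independent at every point.

We need only two older cases of the second theorem: one such field forces $d$ to be even, and two force $4\mid d$.

### 2.2 Related work

Horvat & Pfister (2024) discuss gauge freedom in diffusion models. The closest work to ours is Anonymous (2026), whose setting and exact Wasserstein calculation we adopt. Hines (2026) obtains the same one-order gain for a planar Gaussian.

Obzherin & Khrulkov (2026a) develop backward error analysis for densities and identify the parity obstruction for Euler's method with linear gauges. Obzherin & Khrulkov (2026b) give sufficient conditions for higher marginal order on a torus, without asserting that the conditions can be met. They also show that no fixed finite-energy field gives Euler's method a local law error $O(h^4)$ on the expanding Gaussian. Our construction shows that this dimension-free barrier has no analogue for Heun's method. That paper and Hines (2026) obtain exact Gaussian steps by letting the rotation depend on $h$, which (3) excludes.

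The sums of terms $1-\cos$ used below are the screw functions of von Neumann & Schoenberg (1941). Phases proportional to $\log|x|$ are familiar from bi-Lipschitz logarithmic spiral maps.

## 3 LIMITS OF GAUGE CONTROL FOR GAUSSIAN PROBABILITY FLOWS

### 3.1 Gaussian scaling paths

**Theorem 1.** *Let $\mu_t=\mathcal N(0,e^{2ct}\Sigma)$ on $\mathbb R^d$, with $c\ne0$ and $\Sigma\succ0$. Consider regular admissible fields, and order in the sense of (3).*

1. *If $d$ is odd, the best order of Heun's method is exactly 2.*
2. *If $d\equiv2\pmod4$, it is exactly 3.*
3. *If $4\mid d$, some field gives Heun's method order $4+\lfloor(\varrho(d)-1)/2\rfloor\ge5$. The best order among linear fields $M(t)x$ is exactly 4.*
4. *The best order of implicit midpoint is exactly 2 for odd $d$ and exactly 4 for even $d$.*

A nonlinear step can have the correct law without preserving spheres, because its Jacobian can compensate for a radial error. Far from the origin this compensation fails: the Gaussian log-density grows quadratically, while the log-Jacobian stays bounded. Rescaling therefore produces a limit field whose steps have the correct radius to order $q$.

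For Heun's method, order 3 fixes the length of the tangential velocity of this limit field. Order 4 also fixes the length of its acceleration, and forces part of the acceleration into a second tangential direction. The topology of the sphere then gives the first two limits. Appendices A and B contain the proof.

### 3.2 Time-varying Gaussian paths

Let $\mu_t=\mathcal N(0,s(t)\Sigma)$ with $s$ smooth and positive, and put $c=\dot s/(2s)$. Where $c\neq0$, Anonymous (2026) shows that a linear rotation cannot cancel Heun's leading error if

$$a_{\mathrm H}=\frac{c^2}3-\frac{\ddot c}{6c}$$

is negative. The obstruction persists for nonlinear fields.

**Proposition 2.** *If a regular admissible field gives Heun's method order 3 on this path, then $a_{\mathrm H}(t)\ge0$ wherever $c(t)\ne0$. In particular, no such field exists when $s$ is affine and nonconstant.*

## 4 HIGHER ORDERS FROM CLIFFORD GAUGES

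### 4.1 Clifford-invariant laws

Let $J_1,\dots,J_{2N}$ satisfy (4), with $N\ge1$, and let $\mathcal V$ be their span. Assume that $\nu$ has a finite second moment and is invariant under $e^Q$ for every $Q\in\mathcal V$. Every spherically symmetric law has this invariance, and no density is needed. For invertible $S$ and $c\ne0$, set

$$\mu_t=(e^{ct}S)_\#\nu,\qquad m_2=\int|x|^2\,d\mu_0(x).$$

Given $\omega>0$, positive weights $a_k$ with sum one, and real numbers $\alpha_k,\beta_k$, define

$$Q(t,r)=\omega\sum_{k=1}^N\sqrt{a_k}\,\big(\cos\phi_k\,J_{2k-1}+\sin\phi_k\,J_{2k}\big),\qquad \phi_k=\alpha_kt+\beta_k(\log r-t).$$

The associated *Clifford gauge* is the field

$$w(t,x)=c\,S\big(I+Q(ct,|S^{-1}x|)\big)S^{-1}x,\qquad w(t,0)=0. \tag{5}$$

**Theorem 3.** *Under these assumptions, every field (5) is regular and admissible. For $\omega=1/\sqrt3$, there are $a_k,\alpha_k,\beta_k$, depending only on $N$, such that Heun's method satisfies*

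$$W_2(\widehat\mu_{t_m},\mu_{t_m})=\Big|\prod_{i<m}\rho(ch_i)-e^{ct_m}\Big|\sqrt{m_2} \tag{6}$$

*at every node of every sufficiently fine grid, for a function $\rho$ with $\log\rho(h)=h+O(h^{N+5})$. In particular, this field gives order $N+4$.*

A Heun step meets only two values of $Q$. However large $N$ is, these two values lie in a copy of the quaternions, so the step acts on each sphere as a rotation and a dilation. The dilation depends on the distance between the two values of $Q$.

The quantity $\log r-t$ is constant along exact trajectories, but the internal stage changes it by an amount of order $h^2$. The phases can therefore detect the solver's own stage error. We use this to prescribe $N+1$ Taylor coefficients of the dilation. The proof is in Appendix C.

### 4.2 Further orders for a symmetric method

For Gauss–Legendre, the logarithm of the dilation is odd in $h$. Each prescribed coefficient then gains two orders.

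**Theorem 4.** *Under the assumptions of Theorem 3, take $\omega=1$. There are $a_k,\alpha_k,\beta_k$, depending only on $N$, such that two-stage Gauss–Legendre satisfies (6) with $\log\rho(h)=h+O(h^{2N+7})$. In particular, this field gives order $2N+6$.*

For spherically symmetric $\nu$ we may take $N=\lfloor(\varrho(d)-1)/2\rfloor$. Table 1 lists the resulting orders.

**Table 1: Proved orders for exponential scalings of spherical laws.** The last four columns are lower bounds on the best order.

| Solver | Constant rotation | $d=4$ | $d=8$ | $d=16$ | $d=3072$ |
|---|---|---|---|---|---|
| Heun | 3 | 5 | 7 | 8 | 13 |
| Two-stage Gauss–Legendre | 6 | 8 | 12 | 14 | 24 |

### 4.3 Several growth rates

**Corollary 5.** *Let $\mu_t=\mathcal N(0,Se^{2tB}S)$, with $S\succ0$ and $B=B^\top$. Suppose that the multiplicity of every nonzero eigenvalue of $B$ is divisible by $2^k$, where $k\ge2$. Then one Lipschitz admissible field gives Heun's method order $k+3$, and another gives two-stage Gauss–Legendre order $2k+4$.*

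## 5 CONCLUSION AND LIMITATIONS

For Heun's method on uniformly scaled Gaussians, the known gain of one order is optimal among regular fields when $d\equiv2\pmod4$. Along powers of two, the possible gain is unbounded.

We do not determine the best nonlinear order when $4\mid d$, or whether it is finite. The construction uses the fact that a step has two stages, and does not cover RK3 or RK4. Its fields are in general not differentiable at the origin, and we do not bound their Lipschitz or error constants as $N$ grows. The obstructions use (2) and concern all grids at once. They do not exclude cancellation between different times on a special family of grids. We make no claim about learned scores or sample quality.

## REFERENCES

J. F. Adams. Vector fields on spheres. *Annals of Mathematics*, 75:603–632, 1962.

Anonymous. Same marginals, different errors: Gauge control for probability-flow ODEs. Under review at ICLR 2027, 2026.

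C. L. Hines. Gauge freedom as a numerical design variable in generative dynamics. arXiv:2612.26990, 2026.

C. Horvat and J.-P. Pfister. On gauge freedom, conservativity and intrinsic dimensionality estimation in diffusion models. In *ICLR*, 2024.

A. Hurwitz. Über die Komposition der quadratischen Formen. *Mathematische Annalen*, 88:1–25, 1923.

C. Miranda. Un'osservazione su un teorema di Brouwer. *Bollettino dell'Unione Matematica Italiana* (2), 3:5–7, 1940.

E. Obzherin and V. Khrulkov. Density-level backward error for low-NFE generative flows. arXiv:2610.29475, 2026a.

E. Obzherin and V. Khrulkov. Finite-step geometry of marginal-preserving velocity fields in generative flows. arXiv:2610.37936, 2026b.

J. Radon. Lineare Scharen orthogonaler Matrizen. *Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg*, 1:1–14, 1922.

J. von Neumann and I. J. Schoenberg. Fourier integrals and metric geometry. *Transactions of the AMS*, 50:226–251, 1941.

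## A FROM DISTRIBUTIONAL ERROR TO RADIAL ERROR

Runge–Kutta methods commute with invertible linear changes of variable. Such changes also preserve regularity and order. We therefore take $\Sigma=I$ in Appendices A and B.

**Lemma 6.** *Let $\mu_t=\mathcal N(0,s(t)I)$ with $s$ smooth and positive. Suppose that a regular admissible field $w$ gives order $q$ to Heun's method or to implicit midpoint. Then there is a smooth field $W$ on $[0,T]\times(\mathbb R^d\setminus\{0\})$ such that, for the same solver,*

$$|\Psi^W_{t,h}(x)|^2=\frac{s(t+h)}{s(t)}|x|^2+O(h^{q+1}), \tag{7}$$

*locally uniformly in $t<T$ and $x\ne0$. If $w$ is linear, we may take $W=w$.*

*Proof.* **Step 1: the density defect.** For small $h$, the map $\Psi^w_{t,h}-\mathrm{id}$ has Lipschitz constant $O(h)$. It and the stage displacements have size $O(h(1+|x|))$. Thus each step is a bi-Lipschitz homeomorphism. Moreover, $1+|x|$ changes by at most a fixed factor along any exact trajectory, or any numerical trajectory on a fine grid. A trajectory that is sufficiently far out at one time therefore stays, with its stages, outside any prescribed ball.

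Let $p_t$ be the density of $\mu_t$. For large $|x|$, define the smooth function

$$\Lambda(t,x,h)=\log p_{t+h}(\Psi^w_{t,h}(x))+\log\det D\Psi^w_{t,h}(x)-\log p_t(x).$$

Let $\Lambda_j(t,x)$ be its Taylor coefficient of $h^j$. Along a distant numerical trajectory $(x_i)$, the change-of-variables formula gives

$$\log p_T(x_n)-\log\widehat p_T(x_n)=\sum_i\Lambda(t_i,x_i,h_i), \tag{8}$$

where $\widehat p_T$ is the density of $\widehat\mu_T$.

**Step 2: $\Lambda_0,\dots,\Lambda_q$ vanish outside a ball.** Clearly $\Lambda_0=0$. The continuity equation gives

$$\Lambda_1=\partial_t\log p_t+w\cdot\nabla\log p_t+\nabla\cdot w=0.$$

Suppose that $\Lambda_0,\dots,\Lambda_k$ vanish outside a ball, where $1\le k<q$. Fix $a\in(0,T)$. Use $m$ steps of size $h=a/m$ on $[0,a]$, and $m^2$ equal steps on $[a,T]$.

For large $|y|$, let $X_t$ and $x_i$ be the exact and numerical trajectories ending at $y$. The inverse steps have Lipschitz constants $1+O(h_i)$, and the local errors along $X_t$ are $O(h_i^2)$. Hence $\max_i|x_i-X_{t_i}|\to0$ as $m\to\infty$, locally uniformly in $y$. The steps after time $a$ contribute $O(h^{2k})$ to (8). The earlier steps give a Riemann sum, so

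$$\widehat p_T(y)-p_T(y)=-h^kp_T(y)\int_0^a\Lambda_{k+1}(t,X_t)\,dt+o(h^k),$$

locally uniformly in $y$.

Integrate against a smooth function $f$ with compact support in this region. The left side is at most $\operatorname{Lip}(f)\,W_2(\widehat\mu_T,\mu_T)=O(h^q)=o(h^k)$ in absolute value. Therefore $\int_0^a\Lambda_{k+1}(t,X_t)\,dt=0$ for all $a$ and all sufficiently large $|y|$, with a threshold independent of $a$. Differentiating in $a$ shows that $\Lambda_{k+1}$ vanishes along all distant trajectories. This completes the induction.

**Step 3: rescaling.** Put $w^R(t,x)=w(t,Rx)/R$. By (2) and the Arzelà–Ascoli theorem, along some sequence $R\to\infty$ these fields converge to a smooth field $W$, with all derivatives, locally uniformly on $[0,T]\times(\mathbb R^d\setminus\{0\})$. If $w$ is linear, then $W=w$.

Since $\Psi^w_{t,h}(Rx)=R\,\Psi^{w^R}_{t,h}(x)$, we have

$$\Lambda(t,Rx,h)=\frac{R^2}2\left(\frac{|x|^2}{s(t)}-\frac{|\Psi^{w^R}_{t,h}(x)|^2}{s(t+h)}\right)+\log\det D\Psi^{w^R}_{t,h}(x)-\frac d2\log\frac{s(t+h)}{s(t)}.$$

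Every Taylor coefficient in $h$ of $\Psi^{w^R}_{t,h}(x)$, and of its log-Jacobian, is a polynomial in $x$, $w^R(t,x)$ and finitely many derivatives of $w^R$ at $(t,x)$. These coefficients therefore converge.

Divide by $R^2$ and use Step 2. In the limit, the coefficients of $h^0,\dots,h^q$ in the parenthesis vanish. The step $\Psi^W$ is locally defined and smooth for small $h$, so Taylor's theorem gives (7). ∎

## B GAUSSIAN PROBABILITY FLOWS

### B.1 Two identities for Heun's method

Suppose that a field satisfies $x\cdot W(t,x)=c(t)|x|^2$. Put

$$W_0=W(t,x),\quad y=x+hW_0,\quad W_1=W(t+h,y),\quad c_0=c(t),\quad c_1=c(t+h).$$

The step is $\Psi=y+\frac h2(W_1-W_0)$, and

$$|y|^2=(1+2hc_0)|x|^2+h^2|W_0|^2,\qquad y\cdot W_0=c_0|x|^2+h|W_0|^2,\qquad y\cdot W_1=c_1|y|^2.$$

Expanding the square gives the exact identity

$$|\Psi|^2=\big(1+h(c_0+c_1)+2h^2c_0c_1\big)|x|^2+h^3c_1|W_0|^2+\tfrac14h^2|W_1-W_0|^2. \tag{9}$$

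Now let $c$ be constant. Suppose that $W_0=M_0x$ and $W_1=M_1y$, where $M_i=cI+Q_i$, each $Q_i$ is skew, and $Q_i^\top Q_i=\frac13c^2I$. Then $M_i^\top M_i=\frac43c^2I$, and

$$W_1-W_0=(M_1-M_0)x+hM_1M_0x.$$

The two terms are orthogonal, since

$$(M_1-M_0)x\cdot M_1M_0x=\tfrac43c^2\,x\cdot M_0x-c|M_0x|^2=0.$$

Thus (9) becomes

$$|\Psi|^2=\big(1+2ch+2c^2h^2+\tfrac43c^3h^3+\tfrac49c^4h^4\big)|x|^2+\tfrac14h^2|(Q_1-Q_0)x|^2. \tag{10}$$

### B.2 Order three

*Proof of Proposition 2.* Take $W$ from Lemma 6 with $q=3$. The coefficient of $h$ in (7) gives $x\cdot W=c(t)|x|^2$, so (9) applies. Its last term is $O(h^4)$. Since $s'''/s=8c^3+12c\dot c+2\ddot c$, comparison of the coefficients of $h^3$ gives

$$\big(\tfrac12\ddot c+2c\dot c\big)|x|^2+c|W|^2=\big(\tfrac43c^3+2c\dot c+\tfrac13\ddot c\big)|x|^2.$$

Where $c\ne0$, the field $U=W-cx$ therefore satisfies

$$x\cdot U=0,\qquad |U|^2=a_{\mathrm H}|x|^2. \tag{11}$$

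Hence $a_{\mathrm H}\ge0$, including at $t=T$ by continuity. For affine nonconstant $s$ we have $\ddot c=8c^3$, so $a_{\mathrm H}=-c^2<0$. ∎

### B.3 Proof of Theorem 1

Here $c$ is a nonzero constant. In each upper bound on the order, $W$ is the field supplied by Lemma 6.

**Order 3 forces $d$ to be even.** By (11), $|U|^2=\frac13c^2|x|^2$. At any fixed time, $U$ is a nowhere vanishing tangent field on $S^{d-1}$.

**Order 4 forces $4\mid d$.** Let $A=\partial_tW+(DW)W$, so that $W_1-W_0=hA+O(h^2)$. The coefficients of $h^4$ in (7) and (9) give

$$|A|^2=\tfrac83c^4|x|^2.$$

Apply $\partial_t+W\cdot\nabla$ to the identities $x\cdot W=c|x|^2$ and $|W|^2=\frac43c^2|x|^2$. This gives

$$x\cdot A=\tfrac23c^2|x|^2,\qquad W\cdot A=\tfrac43c^3|x|^2,\qquad\text{and hence}\quad U\cdot A=\tfrac23c^3|x|^2.$$

It follows that $V=A-2cU-\frac23c^2x$ is orthogonal to both $x$ and $U$. Its squared length is

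$$|V|^2=\big(\tfrac83-\tfrac43-\tfrac49\big)c^4|x|^2=\tfrac89c^4|x|^2.$$

So $U$ and $V$ are everywhere independent tangent fields on $S^{d-1}$, and $4\mid d$.

**Linear fields cannot give order 5.** For such a field, (11) gives $W=(cI+Q(t))x$ with $Q$ skew and $Q^\top Q=\frac13c^2I$. Also,

$$|(Q(t+h)-Q(t))x|^2=h^2|\dot Qx|^2+h^3\,\dot Qx\cdot\ddot Qx+O(h^4).$$

Comparing (10) with (7) through degree five gives, for every $t<T$,

$$|\dot Qx|^2=\tfrac89c^4|x|^2,\qquad \dot Qx\cdot\ddot Qx=\tfrac{16}{15}c^5|x|^2.$$

The time derivative of the first identity contradicts the second.

**Implicit midpoint.** Again $x\cdot W=c|x|^2$. Fix $t\in(0,T)$ and a unit vector $y$, and write $W=W(t,y)$. The step that starts from $y-\frac h2W$ at time $t-\frac h2$ ends at $y+\frac h2W$. Thus (7) gives

$$\frac{ch}{1+h^2|W|^2/4}=\tanh(ch)+O(h^{q+1}).$$

If $q\ge3$, then $|W|^2=\frac43c^2$. The tangent field $W-cy$ never vanishes, so $d$ is even. The coefficients of $h^5$ on the two sides are then $c^5/9$ and $2c^5/15$. They differ, so $q\le4$.

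**Attainment.** The field $cx$ gives both methods order 2. In even dimension, use the field $c(I+J_1/\sqrt3)x$ of Anonymous (2026). Each step is a rotation times a scalar. By (10) and the midpoint calculation, this scalar is $e^{ch}+O(h^4)$ for Heun and $e^{ch}+O(h^5)$ for midpoint. This gives orders 3 and 4 on all grids.

For $4\mid d$, Theorem 3 with $N=\lfloor(\varrho(d)-1)/2\rfloor$ gives the order stated in part 3. A linear field of order 4 is given at the end of Appendix C.3. ∎

## C GLOBAL DISTRIBUTIONAL CONVERGENCE

We work in the variables $S^{-1}x$ and $ct$, so that $S=I$ and $c=1$. Times and steps may now be negative, which affects none of the calculations.

### C.1 Rotations of spheres

Let $G\subset O(d)$ be the closed group generated by the matrices $e^Q$, $Q\in\mathcal V$. It is compact and preserves $\nu$.

**Lemma 7.**

*(i) A continuous map $F$ that acts on each sphere $|x|=r$ as some $O_r\in G$ preserves every $G$-invariant law.*

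*(ii) Any two elements of $\mathcal V$ lie in a real division algebra of matrices that contains $I$ and whose nonzero elements are positive multiples of elements of $G$.*

*Proof.* (i) Let $Z$ have a $G$-invariant law, and let $\Theta$ be independent and Haar distributed on $G$. Then $\Theta Z$ has the law of $Z$. Conditionally on $Z$, the variable $F(\Theta Z)=O_{|Z|}\Theta Z$ has the same law as $\Theta Z$.

(ii) Give $\mathcal V$ the inner product in which the $J_k$ are orthonormal. Choose orthonormal $E_1,E_2\in\mathcal V$ whose span contains the two elements. By (4), they anticommute and square to $-I$. Hence $I,E_1,E_2,E_1E_2$ span a copy of the quaternions. Every unit quaternion has an Euler-angle form $e^{aE_1}e^{bE_2}e^{a'E_1}$, and so lies in $G$. ∎

**Regularity and admissibility of (5).** The phases are linear in $t$ and $\log|x|$, so (2) holds for all $x\ne0$. The field is continuous at the origin and has bounded gradient elsewhere, so it is Lipschitz.

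Since $Q$ is skew, exact trajectories satisfy $|X_t|=e^t|X_0|$. Thus $X_t=e^tO_tX_0$, where $\dot O_t=Q(t,e^t|X_0|)O_t$ and $O_0=I$. The space $\mathcal V$ lies in the Lie algebra of $G$, so $O_t\in G$. Lemma 7(i) proves admissibility.

**The distance between two values of $Q$.** By (4), $Q^\top Q=\omega^2I$. Let $Q,Q'$ be the values at two points whose coordinates $t$ and $\ell=\log r-t$ differ by $\delta t$ and $\delta\ell$. Then (4) gives

$$|(Q'-Q)x|^2=2\omega^2D|x|^2,\qquad D=\sum_{k=1}^Na_k\big(1-\cos(\alpha_k\delta t+\beta_k\delta\ell)\big). \tag{12}$$

**From one step to (6).** We will show that each step acts on each sphere as $\rho(h)$ times an element of $G$, with $\rho(h)>0$ independent of time and radius. By Lemma 7(i), $\widehat\mu_{t_m}$ is then a dilation of $\mu_0$ by the product of these factors. This remains true in the original coordinates.

Two dilations of $\mu_0$ by $a,b>0$ are at distance $|a-b|\sqrt{m_2}$. Indeed, the coupling $(aX,bX)$ attains this value, and the reverse triangle inequality in $L^2$ shows that no coupling does better. This proves (6). If $\log\rho(h)=h+O(h^{q+1})$, the error is $O(\sum_i|h_i|^{q+1})=O(H^q)$.

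### C.2 Prescribing Taylor coefficients

Write $[h^j]f$ for the Taylor coefficient of $h^j$ in $f$. Although the weights in (12) are positive, the next lemma shows that the coefficients after the first may have either sign.

**Lemma 8.** *Let $g$ be real analytic near zero, and consider either of the following cases:*

*(a) $g(h)=h^2+O(h^3)$, with indices $j_i=i+1$;*

*(b) $g$ is odd and $g(h)=h^3+O(h^5)$, with indices $j_i=2i$.*

*Let $N\ge1$, and let $y_1,\dots,y_{N+1}$ be real with $y_1>0$. There are positive weights $a_k$ with sum one, and real $\lambda_k,\eta_k$, such that*

$$D(h)=\sum_{k=1}^Na_k\big(1-\cos(\lambda_kh+\eta_kg(h))\big)$$

*satisfies $[h^{j_i}]D=y_i$ for $1\le i\le N+1$.*

*Proof.* Let $\kappa=2$ in case (a) and $\kappa=3$ in case (b). Define

$$P_j(\lambda,\eta)=[h^j]\big(1-\cos(\lambda h+\eta h^\kappa)\big).$$

These polynomials satisfy $P_j(R\lambda,R^\kappa\eta)=R^jP_j(\lambda,\eta)$.

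**Step 1: $P_j$ takes both signs when $j=j_i$ and $i\ge3$.** In case (a) with $j$ odd, $P_j$ is odd in $\lambda$. It is nonzero because it contains the monomial $\lambda^{j-2}\eta$.

In case (a) with $j\ge4$ even,

$$P_j(1,\eta)=-(-1)^{j/2}\sum_{0\le l\le j/4}(-1)^lb_l,\qquad b_l=\frac{\eta^{2l}}{(j-4l)!\,(2l)!}.$$

The sum is positive at $\eta=0$. Now choose $\eta$ with $\eta^2j(j-1)(j-2)(j-3)=4$. Then $b_1=2b_0$, and $b_{l+1}\le b_l/3$ for $l\ge1$. The alternating sum is at most $(1-2+\frac23)b_0<0$.

In case (b), $j\ge6$ is even, and

$$P_j(1,\eta)=-(-1)^{j/2}e_j(\eta),\qquad e_m(\eta)=[h^m]\exp(h-\eta h^3).$$

The polynomials $e_0,e_1,e_2$ are positive constants, $e_3=\frac16-\eta$, and $e_m(0)>0$ for every $m$. Differentiating the generating function gives

$$m\,e_m=e_{m-1}-3\eta\,e_{m-3}.$$

We claim that each $e_m$, $m\ge3$, has a least positive zero $\zeta_m$, and that $\zeta_3>\zeta_4>\cdots$. Suppose that this holds up to $m-1$, where $m\ge4$. Then $e_{m-3}(\zeta_{m-1})>0$, so the recurrence gives $e_m(\zeta_{m-1})<0$. This proves the claim and shows that $e_m$ takes both signs.

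By homogeneity, $P_j$ is unbounded above and below in all three situations.

**Step 2: a family with prescribed boundary signs.** By induction on $N$, we construct $N$-term sums $D_z$ of the required form. Their parameters depend continuously on $z\in[-1,1]^{N+1}$, and for each $i\le N+1$,

$$[h^{j_i}]D_z<y_i\ \text{ when }z_i=-1,\qquad [h^{j_i}]D_z>y_i\ \text{ when }z_i=1. \tag{13}$$

For $N=1$, the first coefficient is $\lambda^2/2$. The second is $\lambda\eta$ in case (a), and $\lambda\eta-\lambda^4/24$ in case (b). Let $\lambda$ range over a compact interval of positive numbers with $\sqrt{2y_1}$ in its interior. Let $\eta$ range over a sufficiently large symmetric interval. Then (13) holds.

Given the family for $N$, put $j=j_{N+2}$ and choose

$$C>\max_z\big|[h^j]D_z-y_{N+2}\big|.$$

By Step 1 there is a segment $(\lambda(u),\eta(u))$, $-1\le u\le1$, with $P_j<-C$ at $u=-1$ and $P_j>C$ at $u=1$. For $R>1$, define

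$$D_{z,u}=(1-R^{-j})D_z+R^{-j}\Big(1-\cos\big(R\lambda(u)h+R^\kappa\eta(u)g(h)\big)\Big).$$

This sum has $N+1$ terms, with positive weights adding to one.

A monomial $\lambda^a\eta^b$ occurs in $[h^m](1-\cos(\lambda h+\eta g))$ only if $a+\kappa b\le m$. The monomials with equality make up $P_m$. Hence, uniformly in $(z,u)$ as $R\to\infty$,

$$[h^m]D_{z,u}\to[h^m]D_z\quad(m<j),\qquad [h^j]D_{z,u}\to[h^j]D_z+P_j(\lambda(u),\eta(u)).$$

The faces of the cube are compact and the inequalities are strict. So (13) holds for the new family when $R$ is large.

**Step 3: solving the equations.** The Poincaré–Miranda theorem (Miranda, 1940) states that a continuous map $f:[-1,1]^m\to\mathbb R^m$ has a zero if each $f_i$ is nonpositive on $z_i=-1$ and nonnegative on $z_i=1$. Apply it to $f_i(z)=[h^{j_i}]D_z-y_i$. ∎

### C.3 Heun's method

*Proof of Theorem 3.* Let $\omega^2=1/3$ and $Q_0=Q(t,|x|)$. The internal stage $y=x+h(I+Q_0)x$ satisfies

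$$|y|^2=\big(1+2h+\tfrac43h^2\big)|x|^2.$$

Thus $Q_1=Q(t+h,|y|)$ depends on $x$ only through $|x|$. On each sphere the step is a polynomial in $Q_0$ and $Q_1$. For small $h$ it is nonzero, so by Lemma 7(ii) it is a positive multiple of an element of $G$.

Between the two stages,

$$\delta t=h,\qquad \delta\ell=\tfrac12\log\big(1+2h+\tfrac43h^2\big)-h=-\tfrac13h^2+O(h^4).$$

Neither depends on $t$ or $x$. By (10) and (12), the multiplier is given by

$$\rho(h)^2=1+2h+2h^2+\tfrac43h^3+\tfrac49h^4+\tfrac16h^2D(h).$$

Consequently $\rho(h)^2-e^{2h}=\frac16h^2(D-D^\star)$, where

$$D^\star(h)=\frac6{h^2}\Big(e^{2h}-1-2h-2h^2-\tfrac43h^3-\tfrac49h^4\Big)=\tfrac43h^2+\tfrac85h^3+\cdots.$$

The leading coefficient is positive. Apply Lemma 8(a) with $g=-3\,\delta\ell$ and $y_i=[h^{i+1}]D^\star$, and set $\alpha_k=\lambda_k$ and $\beta_k=-3\eta_k$. Then $D-D^\star=O(h^{N+3})$, so $\log\rho(h)=h+O(h^{N+5})$. Appendix C.1 completes the proof. ∎

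For $N=1$, the choice $\alpha_1=\sqrt{8/3}$, $\beta_1=-\frac95\alpha_1$ is the example in Section 1. The choice $\alpha_1=\sqrt{8/3}$, $\beta_1=0$ gives a linear field with $D-D^\star=O(h^3)$, and hence order 4.

### C.4 Two-stage Gauss–Legendre

*Proof of Theorem 4.* Put $\tau=h/(2\sqrt3)$ and $t_\pm=t+\frac h2\pm\tau$. With $k_\pm=w(t_\pm,Y_\pm)$, the method is

$$Y_\pm=x+\tfrac h4(k_-+k_+)\pm\tau k_\mp,\qquad x^+=x+\tfrac h2(k_-+k_+). \tag{14}$$

Since $w$ is Lipschitz, the stages are unique for small $h$.

**Solving the stage equations.** Let $\omega=1$ and $\sigma_\pm=1\mp2\tau+2\tau^2$. For $Z\ne0$, define

$$Q_\pm=Q\big(t_\pm,|Z|/\sqrt{\sigma_\pm}\big),\qquad Y_\pm=\big(I\mp\tau(I+Q_\pm)\big)^{-1}Z=\frac{(1\mp\tau)Z\pm\tau Q_\pm Z}{\sigma_\pm}.$$

Then $|Y_\pm|=|Z|/\sqrt{\sigma_\pm}$, so $k_\pm=(I+Q_\pm)Y_\pm$ and $\tau k_\pm=\pm(Y_\pm-Z)$. Substitution shows that (14) holds with

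$$x=Y_++Y_--Z-\tfrac{\sqrt3}2(Y_+-Y_-),\qquad x^+=Y_++Y_--Z+\tfrac{\sqrt3}2(Y_+-Y_-).$$

Between the two stages,

$$\delta t=\frac h{\sqrt3},\qquad \delta\ell=\tfrac12\log\frac{\sigma_-}{\sigma_+}-2\tau=-\frac{h^3}{18\sqrt3}+O(h^5).$$

Both are odd functions of $h$ alone.

**The radius.** By (12), $Q_+Z\cdot Q_-Z=(1-D)|Z|^2$. Therefore

$$\frac{|Y_\pm|^2}{|Z|^2}=\frac1{\sigma_\pm},\qquad \frac{Z\cdot Y_\pm}{|Z|^2}=\frac{1\mp\tau}{\sigma_\pm},\qquad \frac{Y_+\cdot Y_-}{|Z|^2}=\frac{1-2\tau^2+\tau^2D}{\sigma_+\sigma_-}.$$

The formulas for $x$ and $x^+$ give

$$\tfrac12\big(|x^+|^2+|x|^2\big)=\tfrac74\big(|Y_+|^2+|Y_-|^2\big)+\tfrac12Y_+\cdot Y_--2Z\cdot(Y_++Y_-)+|Z|^2,$$

$$\tfrac12\big(|x^+|^2-|x|^2\big)=\sqrt3\,\big(|Y_+|^2-|Y_-|^2-Z\cdot(Y_+-Y_-)\big).$$

Multiply these by $\sigma_+\sigma_-/|Z|^2$, using $\sigma_+\sigma_-=1+4\tau^4$ and $\tau^2=h^2/12$. They become, respectively,

$$L=1+\frac{h^2}2+\frac{h^4}{36}+\frac{h^2}{24}D(h),\qquad K=h+\frac{h^3}6.$$

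For small $h$ we have $L>|K|$. On each sphere $|Z|=r$, the maps $Z\mapsto x$ and $Z\mapsto x^+$ are thus nonzero elements of the algebra in Lemma 7(ii). Their dilation factors do not depend on $r$. Hence every $x\ne0$ arises in this way, and the step acts on each sphere as $\rho(h)$ times an element of $G$, where

$$\rho(h)^2=\frac{L+K}{L-K},\qquad \log\rho(h)=\operatorname{artanh}\frac KL.$$

**Choosing the parameters.** We have $L-K\coth h=\frac1{24}h^2(D-D^\star)$, where

$$D^\star(h)=\frac{24}{h^2}\Big(K\coth h-1-\frac{h^2}2-\frac{h^4}{36}\Big)=\frac2{15}h^2+O(h^4).$$

This function is even and its leading coefficient is positive. Apply Lemma 8(b) with $g=-18\sqrt3\,\delta\ell$ and $y_i=[h^{2i}]D^\star$. Set $\alpha_k=\sqrt3\lambda_k$ and $\beta_k=-18\sqrt3\,\eta_k$.

Since $D$ is also even, $D-D^\star=O(h^{2N+4})$. Thus $L=K\coth h+O(h^{2N+6})$. As $K=O(h)$, this gives

$$K/L=\tanh h+O(h^{2N+7}),\qquad \log\rho(h)=h+O(h^{2N+7}).$$

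Appendix C.1 completes the proof. ∎

### C.5 Several blocks

*Proof of Corollary 5.* In the coordinates $S^{-1}x$, the law is a product of isotropic Gaussians on the eigenspaces of $B$. If $2^k\mid m$, the formula for $\varrho$ gives $\varrho(m)-1\ge2(k-1)$.

On each nonzero eigenspace, use Theorem 3 or Theorem 4 with $N=k-1$ and with $c$ equal to the eigenvalue. On $\ker B$, use the zero field. The direct sum is Lipschitz and admissible. The solver acts separately on the blocks, so the product coupling bounds the squared Wasserstein error by the sum of the squared block errors. Returning to the original coordinates multiplies the error by at most $\|S\|$. ∎
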